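\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sr}{sr}

\title{Rosenblatt's perceptron and the price of the geometric travel maze}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kirdin, Sidorov and Zolotykh compared a shallow and a deep network on an algebraic simplification of the travel maze problem. They asked for an analysis of the original geometric problem, and for the sharpness of their estimates. In this note, we find the order of the exponent in the geometric problem. The paths have length at most $\ell$ and curvature at most $1$, they may loop and turn back, and two strands may come close only at an angle of at least $\theta$. Each pixel reports the amount of ink in it. We construct an elementary perceptron with $2^{O(\ell/\theta)}$ hidden neurons, whatever the number of paths and however small the pixels. We prove that three paths already require $2^{\Omega(\ell/\theta)}$ hidden neurons, unless the retina itself is exponentially large. This lower bound is unconditional, and it allows arbitrary receptive fields and arbitrary real weights in both layers. A deep network solves the same problem with $O(\ell^3/\theta^6)$ hidden neurons. For binary pixels we obtain the same order of the exponent for perceptrons with bounded integer output weights.
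\end{abstract}

\section{Introduction}

An elementary perceptron \cite{Rosenblatt} has a retina of $S$-elements with signals $x_p$, one hidden layer of $A$-elements $y_1,\dots,y_N$, and an $R$-element that gives the answer:
\begin{equation}\label{eq:perceptron}
y_k=\Big[\sum_p w_{kp}x_p\ge b_k\Big],\qquad R=\Big[c_0+\sum_{k=1}^N c_ky_k\ge0\Big].
\end{equation}
Here $[\,\cdot\,]$ is $1$ for a true statement and $0$ for a false one. By Rosenblatt's first theorem, any classification of binary images has the form \eqref{eq:perceptron} if $N$ is large enough. The well-known impossibility results of Minsky and Papert \cite{MP} assume small receptive fields. Without this assumption, the question is how large $N$ has to be.

Kirdin, Sidorov and Zolotykh \cite{KSZ} examined this question on the travel maze problem: tangled paths join $n$ guests to $n$ delicacies, and the network must tell who gets what. They replaced the picture by a sequence of $L$ permutation matrices. For this version they built a shallow network with $(n!)^L$ $A$-elements and a deep network with $O(Ln^2)$ neurons. Both are upper bounds, so the advantage of depth was not proved, and they asked how far their solutions are from the best ones. They also posed the problem of analysing the geometric maze, with paths of bounded curvature and length, and of obtaining the weights of the $A$-elements from an $\eps$-net of such paths.

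In this note, we treat the geometric problem. Let the paths have length at most $\ell$ and curvature at most $1$, and let $\theta$ be the least angle at which two strands may come close (Sec.~\ref{sec:formal}). For all pixel sizes $\delta$ between $2^{-c\ell/\theta}$ and $c\theta^3$, and for every $n\ge3$, the least number of $A$-elements in the worst layout is
\[
N=2^{\Theta(\ell/\theta)} .
\]
Thus $\ell/\theta$ plays the role of the number of stages $L$. Neither $n$ nor $\delta$ enters the exponent. For comparison, an $\eps$-net of single paths with the accuracy of one pixel already has $2^{\Theta(\ell/\sqrt\delta)}$ elements, by the classical entropy estimate for smooth functions \cite{KT}.

The lower bound is the main result, because it holds for \emph{every} perceptron of the form \eqref{eq:perceptron}. The classical exponential bounds for such networks restrict either the output weights \cite{HMPST,Nisan} or the hidden weights \cite{Forster,FKLMSS}. For Boolean inputs and unrestricted weights, the published lower bounds for explicit functions are polynomial; see \cite{KW} and the survey in \cite[Sec.~1.3]{Tomar}. Tomar \cite{Tomar} recently obtained exponential bounds, conditional on a theorem from another preprint, when the output is an exact linear combination. They do not cover a threshold $R$-element.

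We do not solve that Boolean problem. Instead, we use a freedom that the algebraic simplification removed. A path can be bent slightly inside one pixel. This changes the amount of ink there and does not change the answer. Averaging over such bends turns each $A$-element into a matrix of small rank, with an error so small that even the largest output weights an $R$-element can need do not make it visible.

\section{Formal problem statement}\label{sec:formal}

We take the least permitted radius of curvature as the unit of length. Fix $0<\theta\le1/20$ and $\ell\ge14$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

A \emph{layout} consists of a rectangle $Q=[0,a]\times[0,b]$, of $n$ horizontal unit segments attached to its left side from outside (the \emph{entrances} of the guests), and of $n$ such segments attached to its right side (the \emph{exits} to the delicacies). A \emph{path} is a unit-speed curve $\gamma$ of length at most $\ell$ with $1$-Lipschitz derivative $\gamma'$. It runs along an entrance, then stays in $Q$, and finally runs along an exit. Self-intersections and steps back are allowed.

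A \emph{maze} is a family of $n$ paths that matches the entrances to the exits one-to-one and satisfies the following legibility condition. By a point of the maze we always mean a path together with a value of its parameter.
\begin{itemize}
\item[(L)] If two points of the maze are at distance less than $\theta^2$, and their tangent lines make an angle less than $\theta$, then they lie on the same path and their parameters differ by at most $1$.
\end{itemize}
Some condition of this kind is needed, since the picture does not tell how tangent paths continue. The distance $\theta^2$ matches the angle $\theta$: two unit circles crossing at the angle $\theta$ bound a lens of width about $\theta^2/4$. Many strands may pass through one point.

Projecting an arc onto the tangent at its midpoint shows that, on any path,
\begin{equation}\label{eq:chord}
|t-t'|\le2\quad\Longrightarrow\quad |t-t'|\le2\,|\gamma(t)-\gamma(t')| .
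\end{equation}

The \emph{retina} consists of the half-open squares (pixels) of the grid $\delta\mathbb Z^2$ that meet $[-1,a+1]\times[0,b]$. The signal $x_p$ is the total length of the paths inside the pixel $p$. Binary signals are considered in Sec.~\ref{sec:binary}. A network \emph{solves the problem} for the guest $i$ and the delicacy $j$ if, for every maze with the given layout, it outputs $1$ exactly when the entrance $i$ and the exit $j$ lie on one path. The whole correspondence is given by $n^2$ such networks.

\section{Shallow neural network solution}\label{sec:shallow}

Put $\tau=\eps\theta$, where $\eps$ is a sufficiently small absolute constant, and assume that $\delta\le\tau^3$.

\subsection{A linear detector of a strand}\label{sec:detector}

A \emph{frame} is a pair $\xi=(q,e)$, where $q$ is a point within distance $1/4$ of $Q$ and $e$ is a unit vector. The ends of all paths are at distance at least $3/4$ from $q$, so the short moves along paths made below are always possible. A point $\gamma(t)$ of the maze
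\begin{itemize}
\item \emph{fits} $\xi$ if $|\gamma(t)-q|\le\tau^2/4$ and the angle between $\gamma'(t)$ and $e$ is at most $\tau/4$;
\item is \emph{close} to $\xi$ if $|\gamma(t)-q|\le\theta\tau$ and its tangent line makes an angle at most $\theta/4$ with $e$.
\end{itemize}
We construct a linear form $\Lambda_\xi$ in the signals with three properties, valid for every maze.
\begin{itemize}
\item[(D1)] If some point of the maze fits $\xi$, then $\Lambda_\xi\ge2/3$.
\item[(D2)] If $\Lambda_\xi\ge1/3$, then some point of the maze is close to $\xi$.
\item[(D3)] $|\Lambda_\xi|\le C_0$, where $C_0\ge1$ is an absolute constant.
\end{itemize}
It is not enough to add up the ink in a thin box along $e$. For small $\theta$, the transversal strands can leave much more ink there than the strand we look for. We cancel their contributions by an oscillating weight, shaped like a curvelet \cite{CD}.

Fix a smooth function $\phi\ge0$ with support in $[-1/2,1/2]$ and integral $1$. Fix a smooth even function $\psi$ with support in $[-3,3]$ and integral $0$, equal to $1$ on $[-2,2]$. Then $\psi$ is orthogonal to all affine functions. Let $(X,Y)$ be Cartesian coordinates with origin $q$ and first axis $e$. Put
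\[
w_\xi=\frac1\tau\,\phi\Big(\frac X\tau\Big)\psi\Big(\frac Y{\tau^2}\Big),\qquad
\Lambda_\xi=\sum_p w_\xi(\text{centre of }p)\,x_p .
\]
The \emph{box} is the set $|X|\le\tau$, $|Y|\le4\tau^2$. In this subsection, the constants in $O(\cdot)$ do not depend on $\eps$, and a prime denotes the derivative along a path.

\paragraph{Flat points.}
Call a point of the maze in the box \emph{flat} if its tangent line makes an angle at most $\theta/5$ with $e$. From a flat point we reach the line $X=0$ by moving at most $2\tau$ along the path. There the angle is at most $\theta/5+2\tau\le\theta/4$, and
\[
|Y|\le4\tau^2+2\tau(\theta/5+2\tau)\le\theta\tau .
\]
So we arrive at a point close to $\xi$. Condition (L) applies to any two points close to $\xi$. Hence all flat points lie on one path, and their parameters differ by at most $1+4\tau$. The box has diameter at most $3\tau$, so by \eqref{eq:chord} these parameters differ by at most $6\tau$.

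\paragraph{One crossing.}
At any other point of the maze in the box, $\sigma_0=|Y'|\ge\theta/6$. Since $Y'$ is $1$-Lipschitz, this point lies on an arc of length at most $16\tau^2/\sigma_0$ that traverses the strip $|Y|\le4\tau^2$ from one side to the other. Call this arc a \emph{crossing}. Different crossings have no common points of the maze.

The length of a crossing is both $O(\eps^2\sigma_0)$ and $O(\eps\tau)$. Mark its unique point with $Y=0$, and let $\sigma$ be the value of $|Y'|$ there. Then $\sigma\ge\theta/7$, we have $|Y'|\ge\sigma/2$ on the whole crossing, and the marked point has $|X|\le2\tau$.

Take $Y$ as the parameter on the crossing, so that $dt=g\,dY$ with $g=1/|Y'|$. The curvature bound gives, almost everywhere,
\[
g,\ \frac{dX}{dY}=O(\sigma^{-1}),\qquad \frac{dg}{dY},\ \frac{d^2X}{dY^2}=O(\sigma^{-3}).
\]
As $\tau\le\sigma$, the second derivative of $\phi(X/\tau)$ in $Y$ is $O(\tau^{-2}\sigma^{-2})$. On the interval $|Y|\le4\tau^2$, therefore, $\phi(X/\tau)$ is affine up to $O(\tau^2/\sigma^2)$, and $g$ is constant up to $O(\tau^2/\sigma^3)$. Their product is affine up to $O(\tau^2/\sigma^3)$. The factor $\psi$ annihilates the affine part, and we obtain
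\begin{equation}\label{eq:one}
\int_{\text{crossing}}w_\xi\,dt=O(\tau^3/\sigma^3).
\end{equation}

\paragraph{The number of crossings.}
Consider the crossings with $\rho\le\sigma<2\rho$, where $\rho=2^h\theta/7\le1$ and $h=0,1,\dots$ Cut the directions of lines into intervals of length at most $\theta/2$. Cut the segment $|X|\le2\tau$, $Y=0$ into intervals of length at most $\theta^2/(4\rho)$. We claim that each pair of intervals contains the direction and position of at most one marked point.

Let $z$ and $z^*$ be two such points. The distance from $z^*$ to the tangent line at $z$ is at most $2\rho|z-z^*|\le\theta^2/2$. Moving at most $4\tau$ along the path from $z$, we come within $\theta^2/2+8\tau^2<\theta^2$ of $z^*$, at an angle at most $\theta/2+4\tau<\theta$. By (L) and \eqref{eq:chord}, the points $z$ and $z^*$ lie on one path, and their parameters differ by at most $8\tau<\theta/7$. Then $Y$ is strictly monotone between them. It vanishes at both, so they coincide.

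Thus one interval of directions accounts for
\begin{equation}\label{eq:direction}
O(1+\tau\rho/\theta^2)=O(\rho/\theta)
\end{equation}
crossings. Only $O(\rho/\theta)$ intervals of directions occur, so there are $O(\rho^2/\theta^2)$ crossings with $\rho\le\sigma<2\rho$. We sum over $\rho$. There are $O(\theta^{-2})$ crossings in all, their total length is $\sum_\rho O(\tau^2\rho/\theta^2)=O(\eps^2)$, and by \eqref{eq:one}
\begin{equation}\label{eq:all}
\sum_{\text{crossings}}\Big|\int w_\xi\,dt\Big|=\sum_\rho O\Big(\frac{\tau^3}{\rho\,\theta^2}\Big)=O(\eps^3).
\end{equation}

\paragraph{The three properties.}
The part of the maze in the box has length at most $6\tau+O(\eps^2)=O(\eps)$. The Lipschitz constant of $w_\xi$ is $O(\tau^{-3})$, and $\delta\le\tau^3$. Hence $\Lambda_\xi$ differs by $O(\eps)$ from the integral of $w_\xi$ along the maze. By \eqref{eq:all},
\[
\Lambda_\xi=I+O(\eps),
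\]
where $I$ is the integral of $w_\xi$ over the flat points that lie on no crossing. Always $I=O(1)$, which gives (D3). If no point is close to $\xi$, then there are no flat points and $I=0$. This gives (D2).

Finally, let $\gamma(t)$ fit $\xi$. All flat points lie on the arc $J$ with parameters in $[t-6\tau,t+6\tau]$. The direction of $J$ stays within $7\tau$ of $e$, so $J$ is disjoint from the crossings and $I=\int_Jw_\xi$. For $|t'-t|\le\tau$ we have $|Y|\le\tau^2/4+\tau^2/4+\tau^2/2=\tau^2$ at $\gamma(t')$. On the rest of $J$ we have $|X|\ge0.9\tau$. Therefore $I\ge\tau^{-1}\int\phi(X/\tau)\,dX=1$, which gives (D1). We now fix $\eps$.

\subsection{A net of paths}\label{sec:net}

From now on we use only frames with $q\in(\tau^2/4)\mathbb Z^2$ and with $e$ among $\lceil4\pi/\tau\rceil$ equally spaced directions. Every point of the maze within distance $\tau$ of $Q$ fits one of them. Write $(q,e)\to(q^*,e^*)$ if
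\[
|q^*-q-\tau e|\le2\tau^2\quad\text{and the angle between $e$ and $e^*$ is at most }2\tau .
\]
Each frame has at most $B$ successors and at most $B$ predecessors, for an absolute constant $B$. Similar continuation graphs of thin strips were used in \cite{ADH} to detect filaments among random points.

Fix a frame $\xi_0$ that is fitted by the right end of the entrance $i$. A \emph{template} is a sequence $\xi_0\to\xi_1\to\dots\to\xi_m$ with $1\le m\le\ell/\tau$, in which $\xi_m$ is fitted by a point of the exit $j$. The set of templates depends on the layout, but not on the maze.
\begin{itemize}
\item[(T1)] If $i$ is joined to $j$, then some template has $\Lambda_{\xi_k}\ge2/3$ for all $k$.
\item[(T2)] If some template has $\Lambda_{\xi_k}\ge1/3$ for all $k$, then $i$ is joined to $j$.
\end{itemize}

To prove (T1), follow the path from the right end of the entrance in steps of length $\tau$ until the exit is reached. Choose a fitted frame after each step. For two consecutive frames, $|q^*-q-\tau e|\le\frac34\tau^2+\frac12\tau^2$, and the angle is at most $\frac32\tau$. So the frames form a template, and (D1) applies.

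To prove (T2), use (D2) to choose a point $z_k$ close to each $\xi_k=(q_k,e_k)$. We may take $z_0$ on the entrance $i$ and $z_m$ on the exit $j$. Move from $z_k$ a distance $\tau$ along its path, in the direction near $e_k$. The distance from the new point to $z_{k+1}$ is at most
\[
\theta\tau+(\theta\tau/4+\tau^2/2)+2\tau^2+\theta\tau<\theta^2,
\]
and the angle between their tangent lines is at most $\theta/2+3\tau<\theta$. By (L), the points $z_k$ and $z_{k+1}$ lie on one path. Hence so do $z_0$ and $z_m$.

\subsection{From templates to $A$-elements}

Each template imposes many inequalities, while an $A$-element checks only one. We bridge this gap by a Fourier expansion, in the spirit of Barron \cite{Barron}.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ with period $T=2C_0+2$, equal to $0$ on $[-C_0,1/3]$ and to $1$ on $[2/3,C_0]$. Put
\[
G=\sum_{\text{templates}}\ \prod_{k=0}^m\chi(\Lambda_{\xi_k}).
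\]
By (D3), (T1) and (T2), we have $G\ge1$ if $i$ is joined to $j$, and $G=0$ otherwise.

The Fourier coefficients of $\chi$ satisfy $|\chi_\nu|\le1$ and $S=\sum_\nu|\chi_\nu|^{1/2}(1+|\nu|)<\infty$. Expanding all factors and taking real parts, we get
\[
G=\sum_\omega g_\omega,\qquad g_\omega=r_\omega\cos(\Lambda_\omega+\varphi_\omega).
\]
Here $\omega$ consists of a template and of integers $\nu_0,\dots,\nu_m$, the amplitude is $r_\omega=\prod_k|\chi_{\nu_k}|\le1$, and $\Lambda_\omega=\frac{2\pi}T\sum_k\nu_k\Lambda_{\xi_k}$ is a linear form in the signals. With $d_\omega=\prod_k(1+|\nu_k|)$ we have $|\Lambda_\omega|\le\pi d_\omega$ and
\[
\sum_\omega r_\omega^{1/2}d_\omega\le Z:=\sum_{1\le m\le\ell/\tau}B^mS^{m+1}=2^{O(\ell/\theta)} .
\]

Let $\beta=(3Z)^{-2}$. Round each $g_\omega$ towards zero to a multiple of $\beta$, that is, replace it by
\[
\beta\sum_{1\le h\le r_\omega/\beta}\big([g_\omega\ge h\beta]-[g_\omega\le-h\beta]\big).
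\]
The error in one term is at most $\min(r_\omega,\beta)\le\sqrt{r_\omega\beta}$, so the total error is at most $Z\sqrt\beta=1/3$. Each bracket says that $\Lambda_\omega$ lies in one of $O(d_\omega)$ disjoint closed intervals. One interval takes two $A$-elements:
\[
[t_1\le\Lambda_\omega\le t_2]=[\Lambda_\omega\ge t_1]+[-\Lambda_\omega\ge-t_2]-1 .
\]
So the rounded sum has the form $\mathrm{const}+\beta\sum_k\pm y_k$, with $O(\sum_\omega d_\omega r_\omega/\beta)=O(Z^3)$ terms. The $R$-element compares it with $1/2$. We have proved the following.

\begin{theorem}\label{thm:upper}
Let $\delta\le c\theta^3$. For every layout, with any number of paths, and for every guest and delicacy, the problem is solved by an elementary perceptron with at most $2^{C\ell/\theta}$ $A$-elements and with output weights $c_1,\dots,c_N\in\{-1,1\}$.
\end{theorem}

\section{Lower bound for unrestricted perceptrons}\label{sec:lower}

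The \emph{sign-rank} $\sr(f)$ of a real matrix $f$ without zero entries is the least rank of a real matrix with the same signs. We use Forster's theorem \cite{Forster} in the form proved in \cite{FKLMSS}. If $f$ has row set $U$, column set $V$ and spectral norm $\|f\|$, then
\begin{equation}\label{eq:forster}
\sr(f)\ge\frac{\sqrt{|U|\,|V|}}{\|f\|}\,\min_{u,v}|f(u,v)| .
\end{equation}

\subsection{Tolerance to extra ink forces small sign-rank}

Consider vectors $x(u,v)\in[0,1]^P$, where $u\in U$ and $v\in V$, such that each coordinate depends only on $u$ or only on $v$. Let $0<\eta\le1$. A perceptron \emph{computes $f$ with tolerance $\eta$} if it outputs $[f(u,v)>0]$ on every vector obtained from $x(u,v)$ by adding numbers from $[0,\eta]$ to the nonzero coordinates. The zero coordinates are not perturbed. Take such a perceptron with $N\ge1$ $A$-elements.

\paragraph{The output weights.}
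Without changing the function of the $R$-element, we may assume that
\begin{equation}\label{eq:muroga}
|c_k|\le(N+1)!\quad\text{and}\quad\Big|c_0+\sum_kc_ky_k\Big|\ge1\ \text{ for all }y\in\{0,1\}^N .
\end{equation}
This is the classical weight bound of \cite{Muroga}. Indeed, the inequalities $\pm(c_0+\sum_kc_ky_k)\ge1$, with the signs prescribed by the $R$-element, define a nonempty polyhedron that contains no line. By Cramer's rule, each coordinate of a vertex is a ratio of two determinants of order $N+1$ with entries $0,\pm1$.

\paragraph{Random ink.}
Put $m=\lceil\log_2(N+2)!\rceil$. Let $\zeta_1,\dots,\zeta_P$ be independent, and let each be a sum of $m$ independent variables uniform on $[0,\eta/m]$. Then $0\le\zeta_p\le\eta$ and
\begin{equation}\label{eq:decay}
|\E e^{\mathrm i\alpha\zeta_p}|\le\Big(\frac{2m}{\eta|\alpha|}\Big)^m\qquad(\alpha\ne0).
\end{equation}
Feed the perceptron with $\tilde x_p=x_p+\zeta_p[x_p\ne0]\in[0,2]$, and let $\bar y_k(u,v)$ be the probability that $y_k=1$. The answer is correct for every outcome. By \eqref{eq:muroga}, the matrix
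\[
F=c_0+\sum_kc_k\bar y_k
\]
has the signs of $f$, and all its entries have absolute value at least $1$.

\paragraph{One $A$-element.}
Fix an $A$-element $y$ with weights $w_p$. Order the coordinates with $w_p\ne0$ by decreasing $|w_p|$. Let $\Omega_p$ be the set of pairs $(u,v)$ for which $p$ is the first nonzero coordinate of $x(u,v)$ in this order. Let $\Omega_0$ be the set of pairs for which there is none. These sets partition $U\times V$, and each is a product of a set of rows and a set of columns. On $\Omega_0$ the matrix $\bar y$ is constant.

On $\Omega_p$, consider the random variable
\[
t=\frac1{P|w_p|}\sum_{r=1}^Pw_r\tilde x_r .
\]
All coordinates with larger weights vanish, so $|t|\le2$. The summand $\pm\zeta_p/P$ gives $t$ a bounded density. We have $y=H(t)$, where $H$ is the indicator of a subinterval of $(-\pi,\pi)$ that does not depend on $(u,v)\in\Omega_p$. Its Fourier coefficients satisfy $|H_\nu|\le1/(\pi|\nu|)$ for $\nu\ne0$. By Parseval's identity,
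\[
\bar y(u,v)=\sum_{\nu\in\mathbb Z}H_\nu\,\E e^{\mathrm i\nu t}.
\]
By independence, $\E e^{\mathrm i\nu t}$ is a product over the coordinates. Hence it is a function of $u$ times a function of $v$. Put $K=\lceil4mP/\eta\rceil$ and apply \eqref{eq:decay} to the factor of the coordinate $p$. The terms with $|\nu|>K$ contribute at most
\[
\frac2\pi\sum_{\nu>K}\frac1\nu\Big(\frac K{2\nu}\Big)^m\le\frac2{\pi m}\,2^{-m}<2^{-m}.
\]
The other terms form a real matrix of rank at most $2K+1$ on $\Omega_p$. Thus $\bar y$ is entrywise within $2^{-m}$ of a real matrix of rank at most $1+P(2K+1)$.

Replace every $\bar y_k$ in $F$ by this approximation. The entries of $F$ change by at most $N(N+1)!\,2^{-m}<1$, so their signs are preserved. The new matrix has rank at most $1+N+NP(2K+1)$. Since $m=O(N\log(N+1))$, we arrive at the following statement.

\begin{theorem}\label{thm:rank}
If an elementary perceptron with $N\ge1$ $A$-elements and arbitrary real weights computes $f$ with tolerance $\eta$, then
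\[
\sr(f)\le C\,\eta^{-1}P^2N^2\log(N+1).
\]
\end{theorem}

\subsection{Products of permutations have large sign-rank}

Let $X_1,\dots,X_L$ be permutation matrices of order $d+1$, with $d\ge2$ and $L\ge2$. As in the study of interleaved group products \cite{GV}, let $u$ list the matrices with odd numbers and $v$ those with even numbers. Put
\[
f(u,v)=(X_1X_2\cdots X_L)_{11}-\frac1{d+1}.
\]
The norm of $f$ follows from a standard calculation. Let $e$ be the projection of the first coordinate vector onto the hyperplane of vectors with zero sum. Then $|e|^2=d/(d+1)$ and $f=e^{\mathsf T}X_1\cdots X_Le$. Let $D(X)$ be the matrix of $X$ on this hyperplane, in an orthonormal basis that starts with $e/|e|$. With $i_0=i_L=1$,
\[
f(u,v)=\frac d{d+1}\sum_{i_1,\dots,i_{L-1}=1}^d\ \prod_{k\text{ odd}}D(X_k)_{i_{k-1}i_k}\prod_{k\text{ even}}D(X_k)_{i_{k-1}i_k}.
\]
The representation $D$ is absolutely irreducible. By Schur's relations, its entries are orthogonal functions with mean square $1/d$. Each of the indices $i_1,\dots,i_{L-1}$ occurs in both products. So the first products are pairwise orthogonal functions of $u$, and the second products are pairwise orthogonal functions of $v$. Together with $|f|\ge1/(d+1)$ and \eqref{eq:forster}, this gives
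\begin{equation}\label{eq:norm}
\|f\|=\frac d{d+1}\,d^{-L/2}\sqrt{|U|\,|V|},\qquad \sr(f)\ge d^{L/2-1}.
\end{equation}

\subsection{Drawing the product as a maze}\label{sec:draw}

Let $n\ge3$ and $\delta\le\theta^2$. We draw $f$ with $d=2$, and show that the geometry itself supplies the tolerance. Choose $s\in[10\theta,11\theta]$ such that $\pi s$ is a multiple of $\delta$, and put
\begin{equation}\label{eq:L}
L=\Big\lfloor\frac{\ell-2}{120\,\theta}\Big\rfloor\ge\max\Big(2,\ \frac\ell{140\,\theta}-1\Big),\qquad a=3L\pi s,\qquad b=(n+2)s^2 .
\end{equation}

\paragraph{Basic mazes.}
Take $n$ horizontal lanes at the heights $h_0+is^2$, $i=1,\dots,n$, with the entrances and exits on these lanes. The offset $h_0\in[0,\delta)$ is chosen below. Divide $[0,a]$ into $3L$ steps of width $\pi s$. During one step, either all paths go straight, or the paths in two adjacent lanes are exchanged along the graphs
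\[
\tfrac12s^2\big(1\pm\cos(t/s)\big),\qquad0\le t\le\pi s,
\]
where the height is measured from the lower lane. These graphs have slopes at most $s/2\le0.275$ and second derivatives at most $1/2$ in absolute value.

Every permutation of the three lowest lanes is a subword of $(12)(23)(12)$. Fix one such subword for each permutation, and draw $X_k$ in the $k$-th triple of steps. We obtain a \emph{basic maze} for each pair $(u,v)$. In it, guest $1$ is joined to delicacy $1$ exactly when $f(u,v)>0$. The steps begin and end on grid lines, so the signal of each pixel depends only on $u$ or only on $v$.

Within the three lowest lanes, one step uses curves from a list of seven: three straight, two rising and two falling. Over the whole of $[0,a]$, these curves meet $P\le14\ell/\delta$ pixels. The signals of all other pixels stay constant throughout the argument, and we absorb them into the thresholds $b_k$.

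On the vertical grid lines, the seven curves take at most $14/\delta$ different heights. Modulo $\delta$, these heights leave a gap of length at least $\delta^2/14$. We can therefore choose $h_0$ so that all of them are at distance at least $2\lambda$ from $\delta\mathbb Z$, where $\lambda=\delta^2/60$.

\paragraph{Bends inside a pixel.}
In one column of pixels, each curve is monotone and its height changes by less than $\delta$. So it visits at most two pixels of the column, and in each of them it reaches a vertical side. Consequently, if one of our $P$ pixels has a nonzero signal in a basic maze, then it contains a piece of a path over an interval of length $\lambda$ adjacent to a vertical side. This piece stays at distance at least $\lambda$ from the horizontal sides. Choose one such piece in each of these pixels.

Write the piece as the graph of $g(t)$, $0\le t\le\lambda$, and replace $g$ by $g+\mu\kappa$, where
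\[
\kappa(t)=\frac{\lambda^2}{4\pi^2}\sin^2\frac{\pi t}\lambda,\qquad-1\le\mu\le1 .
\]
The new piece stays in the pixel, has the same ends and end slopes, and $|\kappa''|\le1/2$. Its length $A(\mu)$ satisfies
\[
A''(\mu)=\int_0^\lambda\frac{\kappa'(t)^2\,dt}{\big(1+(g'+\mu\kappa')^2\big)^{3/2}}\ge c\lambda^3 .
\]
Hence $A(1)+A(-1)-2A(0)\ge c\lambda^3$. By continuity, a bend can increase the signal of this pixel by any amount in $[0,c\delta^6]$, and it changes no other signal. The bends in different pixels can be chosen independently.

\paragraph{The bent pictures are mazes.}
After any choice of bends, the paths are $C^1$ graphs with slopes at most $0.3$ and second derivatives at most $1$ almost everywhere. So they satisfy the curvature bound, and their lengths are at most $2+1.05a\le2+120L\theta\le\ell$.

For two points on one graph, (L) is clear. Take points on two different paths at distance less than $\theta^2$. At the abscissa of the first point, the heights of these paths differ by less than $2\theta^2$. A bend changes a height by at most $\delta^2$ and a slope by at most $\delta$. So in the basic maze the two heights differ by less than $3\theta^2<s^2/\sqrt2$. This happens only during an exchange of these two paths, at a place where $|\sin(t/s)|\ge1/\sqrt2$. There the basic slopes differ by at least $s/\sqrt2\ge7\theta$. The slopes at the two given points then differ by at least $7\theta-2\delta-\theta^2\ge6\theta$, and their tangent lines make an angle greater than $\theta$. Thus (L) holds.

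\paragraph{The count.}
The signals of the basic mazes are at most $4\delta$. Divide them by $4\delta$. A perceptron that solves the problem for guest $1$ and delicacy $1$ then computes $f$ with tolerance $\eta=c\delta^5$. Theorem~\ref{thm:rank} and \eqref{eq:norm} give
\[
2^{L/2-1}\le C\,\delta^{-7}\ell^2N^2\log(N+1)\le C\,\delta^{-7}\ell^2N^3 .
\]
Since $\ell\le6L+8$, it follows that $N\ge c\,\delta^32^{L/7}$. Substituting \eqref{eq:L}, we obtain the main theorem.

\begin{theorem}\label{thm:lower}
For every $n\ge3$ and $\delta\le\theta^2$ there is a layout with $n$ guests for which every elementary perceptron solving the problem for guest $1$ and delicacy $1$ has at least
\[
c\,\delta^3\,2^{\ell/(1000\,\theta)}
\]
$A$-elements. The receptive fields, the weights and the thresholds are arbitrary.
\end{theorem}

The retina has at least $1/\delta$ pixels. If the $S$-elements are counted as neurons, as in \cite{KSZ}, then the perceptron has at least $c\,2^{\ell/(4000\,\theta)}$ neurons for every $\delta\le\theta^2$.

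\begin{example}
Take $n=3$ and $\theta=1/20$, and fix a pixel size allowed by Theorem~\ref{thm:upper}. The retina of the above layout has $\Theta(\ell)$ pixels. The smallest elementary perceptron has $2^{\Theta(\ell)}$ $A$-elements, which is exponential in the number of its inputs.
\end{example}

\begin{example}
Consider the algebraic problem of \cite{KSZ} with $n\ge3$, and let each nonzero entry of the $L$ input matrices be any number in $[1,1+\eta]$. By Theorem~\ref{thm:rank} and \eqref{eq:norm}, a perceptron that decides whether the $(1,1)$ entry of the product is nonzero satisfies
\[
N^2\log(N+1)\ge c\,\eta\,\frac{(n-1)^{L/2-1}}{L^2n^4}.
\]
On the other hand, $n^{L-1}$ $A$-elements suffice. For each route $1=i_0,i_1,\dots,i_L=1$, take the element $[\sum_k\sum_{j\ne i_k}(X_k)_{i_{k-1}j}\le0]$, and let $R$ be the disjunction. So for fixed $\eta$ and large $L$, the least number of $A$-elements is $n^{\Theta(L)}$.
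\end{example}

\section{Deep neural network solution}\label{sec:deep}

A deep network can follow all templates of Sec.~\ref{sec:net} at once. Its first hidden layer consists of the neurons $a_\xi=[\Lambda_\xi\ge1/2]$. Put $z_{\xi_0,0}=a_{\xi_0}$, and $z_{\xi,0}=0$ for the other frames. For $1\le k\le\ell/\tau$ put
\[
z_{\xi,k}=\Big[B\,a_\xi+\sum_{\xi^*\to\xi}z_{\xi^*,k-1}\ge B+1\Big].
\]
By induction, $z_{\xi,k}=1$ exactly when some chain of $k$ arrows leads from $\xi_0$ to $\xi$ and all its frames have $\Lambda\ge1/2$. The output is the disjunction of the neurons $z_{\xi,k}$, $k\ge1$, whose frames are fitted by points of the exit $j$. It is correct by (T1) and (T2). Only the frames within distance $2\ell$ of $\xi_0$ can be reached, and there are $O(\ell^2/\tau^5)$ of them.

\begin{theorem}\label{thm:deep}
Let $\delta\le c\theta^3$. For every layout, guest and delicacy, the problem is solved by a network of linear threshold neurons with depth $O(\ell/\theta)$ and $O(\ell^3/\theta^6)$ hidden neurons.
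\end{theorem}

\section{Neural networks for a binary retina}\label{sec:binary}

Now let $x_p=1$ if a path meets the pixel $p$, and $x_p=0$ otherwise. We consider mazes in general position: no path passes through a corner of a pixel.

\paragraph{Upper bounds.}
Let $\delta\le\tau^8$ and put $\Lambda_\xi=\delta\sum_pw_\xi(\text{centre of }p)\,x_p$. It suffices to verify (D1)--(D3), because the constructions use nothing else about the signals. We keep the notation and the conventions of Sec.~\ref{sec:detector}. By an \emph{arc} we mean a crossing or, when some point fits $\xi$, the arc $J$.

First we bound the effect of shared pixels. Suppose that two arcs meet one pixel of nonzero weight. If their angle there were less than $\theta$, then (L) and \eqref{eq:chord} would join them by a piece of path of length at most $3\delta$ inside the box. This is impossible, since a crossing is a whole component of its path in the strip and is disjoint from the other arcs. Both arcs have length $O(\tau)$, so every chord of one makes an angle at least $\theta/2$ with every chord of the other. Hence they share $O(1/\theta)$ pixels. There are $O(\theta^{-4})$ pairs of arcs. Counting the pixels of each arc separately thus changes $\Lambda_\xi$ by $O(\theta^{-5}\delta/\tau)=O(\eps)$.

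Next, cut each arc into $O(\tau^{-4})$ pieces of length at most $\tau^5$. By \eqref{eq:chord}, a piece shares $O(1)$ pixels with the rest of its arc. A piece from $z$ to $z^*$ meets at least $\|z-z^*\|_1/\delta-O(1)$ pixels, with equality up to $O(1)$ if both grid coordinates are monotone along it. The weight $w_\xi$ varies by $O(\tau^2)$ over these pixels. There are three cases.
\begin{itemize}
\item A crossing that is nowhere parallel to a grid axis contributes $\int w_\xi\|\gamma'\|_1\,dt+O(\tau^3)$. The factor $\|\gamma'\|_1$ is constant up to $O(\tau^2/\sigma)$. So the contribution is $O(\tau^3/\sigma^3)$ as in \eqref{eq:one}, and the summation \eqref{eq:all} applies.
\item The marked directions of the other crossings fall into $O(1)$ intervals of directions, with $O(1)$ values of $\rho$. Each of these crossings contributes $O(\tau/\rho)$. By \eqref{eq:direction}, their total is $O(\tau/\rho+\tau^2/\theta^2)=O(\eps)$.
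\item On the pixels that meet $J$, the weight equals $\tau^{-1}\phi(X/\tau)\ge0$. Since $\|z-z^*\|_1\ge|X(z)-X(z^*)|$, the arc $J$ contributes at least $1-O(\tau^3)$.
\end{itemize}
Finally, a black pixel of nonzero weight that meets no crossing contains a flat point. There are $O(\tau/\delta)$ such pixels, and none if no point is close to $\xi$. Properties (D1)--(D3) follow.

\paragraph{Lower bound.}
Binary pixels do not register our bends, so here we use the classical correlation argument \cite{HMPST,Nisan}. The basic mazes of Sec.~\ref{sec:draw} avoid the corners of pixels. Let $c_1,\dots,c_N$ be integers. We may then take $c_0\in\mathbb Z+\frac12$. Average over uniformly chosen $(u,v)$. Since $\E f=0$ and $|f|\ge1/3$,
\[
\frac16\le\E\Big(f\cdot\Big(c_0+\sum_kc_ky_k\Big)\Big)\le\sum_{k=1}^N|c_k|\,|\E(fy_k)| .
\]
The rows of the matrix $y_k(u,v)$ are indicators of nested sets. Sort them, and split them into $K=\lceil2^{L/4}\rceil$ consecutive groups of at most $2|U|/K$ rows. Replace each row by the smallest row of its group. This changes at most a fraction $2/K$ of the entries, and leaves a sum of $K$ indicators of product sets. By \eqref{eq:norm},
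\[
|\E(fy_k)|\le2/K+K2^{-L/2}\le4\cdot2^{-L/4}.
\]
Hence $\sum_{k\ge1}|c_k|\ge2^{L/4}/24$, and \eqref{eq:L} completes the proof of the next statement.

\begin{theorem}\label{thm:binary}
For a binary retina with $\delta\le c\theta^8$, the conclusions of Theorems~\ref{thm:upper} and~\ref{thm:deep} hold. In the layout of Theorem~\ref{thm:lower}, every perceptron with integer output weights that solves the problem has $\sum_{k\ge1}|c_k|\ge c\,2^{\ell/(560\,\theta)}$.
\end{theorem}

\section{Conclusion and outlook}

\begin{itemize}
\item The $\eps$-net approach proposed in \cite{KSZ} can be carried out for the geometric maze, loops and steps back included. It gives $2^{O(\ell/\theta)}$ $A$-elements. The accuracy of the net is set by the crossing angle, and not by the pixel size or the number of paths.
\item The order of this exponent cannot be improved by any choice of receptive fields and weights, unless the retina is itself exponentially large. A deep network of polynomial size solves the same problem. So the exponential advantage of depth, suggested in \cite{KSZ} by a comparison of two constructions, holds on the geometric maze against all elementary perceptrons.
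\end{itemize}

Several earlier results concern related advantages of depth. Eldan and Shamir \cite{ES} proved an exponential lower bound with arbitrary weights for the mean square approximation of an oscillating radial function. An approximation bound does not apply to an $R$-element, which needs only the correct sign. Safran, Reichman and Valiant \cite{SRV} transferred the hardness of the inner product function to real inputs, under a bound on the weights. Marchetti et al.\ \cite{Marchetti} studied exponential width in learning products of group elements by shallow networks with polynomial activations. Linsley et al.\ \cite{Linsley} observed experimentally that tracing long paths is difficult for feedforward networks. The closest predecessor of Theorem~\ref{thm:rank} is the observation in \cite{FKLMSS} that small integer hidden weights force small sign-rank. Our theorem replaces this assumption about the network by a property of the task.

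Three questions remain open. First, the constants in the upper and lower exponents are far apart. Second, Theorem~\ref{thm:lower} needs real-valued signals. For binary pixels we have a lower bound only with bounded integer output weights, and removing this restriction would give an exponential lower bound for general Boolean threshold circuits of depth two. Third, condition (L) keeps parallel strands at distance $\theta^2$ from each other. If they may run in much tighter bundles, the number of paths may return to the exponent, as it does in the algebraic problem.

\end{document}
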